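# A universality theorem for the quadratic vector equation arising in Markovian binary trees

Claude

*Autonomous unpublished manuscript*

We determine which functions of finitely many parameters occur as a component of the minimal solution of $x=a+B(x\otimes x)$, when the coefficients are polynomials that are nonnegative on a compact semialgebraic set. They are exactly the lower semicontinuous semialgebraic functions with values in $[0,\infty]$ and an algebraic zero set. Every bounded function of this kind is a constant multiple of the extinction probability of a Markovian binary tree, and every continuous one with values below 1 is itself an extinction probability. The trees may be reducible.

**1. Introduction.** The subject of this paper is the equation

$$x=a+B(x\otimes x),\tag{1}$$

where $a\in\mathbb R^n$ and $B\in\mathbb R^{n\times n^2}$ are nonnegative. The depth iteration

$$x^{(0)}=0,\qquad x^{(k+1)}=a+B(x^{(k)}\otimes x^{(k)})\tag{2}$$

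increases to the minimal solution $x^*\in[0,\infty]^n$, with the convention $0\cdot\infty=0$. If $e=(1,\dots,1)^T$ solves (1), the equation describes a Markovian binary tree (MBT), and $x_i^*$ is its extinction probability from phase $i$.

Many algorithms compute $x^*$. Bean, Kontoleon and Taylor [2] give linearly convergent iterations. Newton's method is studied in [3, 5, 6] and the Perron iteration in [4]. The modified Newton method of [1] uses one Jacobian for several steps. In applications, and in the experiments of [1], the coefficients depend on parameters $p$, and one wants the function $x^*(p)$. This function is analytic under the hypothesis of [1] that the Jacobian at $x^*$ is a nonsingular $M$-matrix. We ask which functions arise in general, that is, which parametric problems can be put in the form (1).

Related questions have been studied before. O'Cinneide [7] characterized the absorption times of finite Markov chains. Etessami and Yannakakis [8] showed that minimal solutions are definable in the theory of the reals and need not be expressible by radicals. Mossel and Peres [9] showed that finite automata reading a coin of bias $p$ simulate exactly the rational functions $(0,1)\to(0,1)$ over $\mathbb Q$. They also showed that pushdown automata simulate only algebraic functions, among them $\sqrt p$. For systems with nonnegative coefficients in both $x$ and a single parameter, Banderier and Drmota [10] proved that the singular exponents are dyadic. For nonlinear equations these results give necessary conditions and examples. We know of no published characterization of the functions considered here.

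Fix a compact semialgebraic set $P\subset\mathbb R^d$. A *family* is an equation (1) whose coefficients are real polynomials in $p$, nonnegative on $P$. It is an *MBT family* if $e$ is a solution for all $p\in P$. We prove the following.

- A function $f:P\to[0,\infty]$ is a component of the minimal solution of a family if and only if it is semialgebraic and lower semicontinuous, and its zero set is the intersection of $P$ with an algebraic set (Theorems 1 and 2).
- If such an $f$ is bounded, it is a constant multiple of an extinction probability of an MBT family (Theorem 2).
- The constant can be taken to be 1 if $f$ is continuous and $f<1$, or if $P=[0,1]$, $f>0$ and $\sup f<1$ (Theorem 3).

In particular, every continuous semialgebraic function $P\to(0,1)$, in any number of parameters, is exactly an extinction probability. The condition $f<1$ cannot be dropped (Example 3). Our trees are reducible, their coefficients may vanish inside $P$, and we give no bound on the number of phases.

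Equation (1) contains neither subtraction nor tests. Section 2 proves necessity and builds substitutes for both. Section 3 realizes a given function outside a hypersurface. Section 4 removes the hypersurface, using a Newton iteration with a frozen Jacobian that is itself encoded as a tree. Section 5 contains examples.

**2. Theoretical analysis of the solution.** We use the basic properties of semialgebraic sets [11, Chapter 2], and write $t_+=\max(t,0)$. An *algebraic set* is the real zero set of a polynomial. It may be empty or all of $\mathbb R^d$.

**Definition 1.** A function $f:P\to[0,\infty]$ is *admissible* if it is lower semicontinuous, $f/(1+f)$ is semialgebraic, and $\{f=0\}=P\cap Z$ for an algebraic set $Z$. Here $\infty/(1+\infty)=1$.

**Theorem 1.** *Every component of the minimal solution of a family is admissible.*

*Proof.* The iterates (2) are polynomials in $p$ and increase on $P$. Hence $x_i^*$ is lower semicontinuous, and it vanishes exactly at the common zeros of the polynomials $x_i^{(k)}$. After identifying $[0,\infty]$ with $[0,1]$, the property of being the least solution is a first-order statement over $\mathbb R$. The Tarski–Seidenberg theorem completes the proof. ∎

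For the converse we work with more flexible equations, defined on all of $\mathbb R^d$.

**Definition 2.** A *substochastic system* is a finite system $x=\Phi(p,x)$, polynomial in $x$, whose coefficients are rational functions of $p$ with positive denominators on $\mathbb R^d$. The coefficients must be nonnegative and have sum at most 1 in each equation. Let $\mathcal E$ be the set of components of minimal solutions of such systems. Let $\mathcal C$ be the set of nonnegative constant multiples of members of $\mathcal E$.

Members of $\mathcal E$ are semialgebraic functions $\mathbb R^d\to[0,1]$. The minimal solution is also the least $x\in[0,1]^n$ with $\Phi(p,x)\le x$. Block triangular systems can be solved block by block, so members of $\mathcal E$ may be used as factors in the monomials of a new system.

We may also use an equation

$$\Big(\sum_j g_j\Big)x_i=\sum_j g_jm_j,\tag{3}$$

where the $g_j$ are nonnegative polynomials on $\mathbb R^d$ and the $m_j$ are monomials. To bring it to the required form, add $x_i$ to both sides and divide by $1+\sum g_j$. Where all $g_j$ vanish, the minimal solution has $x_i=0$.

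**Lemma 1.** (a) *The restriction to $P$ of a member of $\mathcal E$ is an extinction probability of an MBT family.*

(b) *The class $\mathcal E$ contains the constants in $[0,1]$. It is closed under products, polynomial substitutions of the parameters, and means $\sum g_jf_j/\sum g_j$ with nonnegative polynomial weights, read as 0 where $\sum g_j=0$. Hence $\mathcal C$ is closed under sums and products.*

*Proof.* (a) Let $D>0$ be a common denominator, scaled so that $D\le1$ on $P$. On $P$, the system $x=D\Phi+(1-D)x$ has nonnegative polynomial coefficients and the same minimal solution.

Add phases with equations $y=1$ and $z=z^2$, so that $z^*=0$. Give the missing mass of each equation to $z^2$, multiply linear monomials by $y$, and split longer monomials by auxiliary equations of the form $w=w'w''$. This gives an MBT family.

(b) This follows from the definition and (3). ∎

The next lemma supplies the basic nonsmooth functions. The square root equation in its proof, and chains of such equations, appear in [6, 8].

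**Lemma 2.** *Let $\mu,g,g'$ be polynomials with $g,g'\ge0$ on $\mathbb R^d$.*

(a) *The function $g/(g+\mu_+)$, read as 0 where $g=0$, belongs to $\mathcal E$.*

(b) *Let $\tau=g/(g+g')$ and $\eta=\tau^{1/k}$ for an integer $k\ge2$. On $\{g+g'>0\}$, both $1-\eta$ and $\eta/k$ agree with members of $\mathcal E$.*

*Proof.* (a) Put $\nu=1+\mu^2$, so that $\nu+\mu>0$, and consider

$$(2\nu+\mu)w=\nu+(\nu+\mu)w^2,\qquad (g+\nu+\mu)x=g+(\nu+\mu)wx .$$

The first equation has roots $1$ and $\nu/(\nu+\mu)$. The smaller root satisfies $(\nu+\mu)(1-w)=\mu_+$. The second equation then becomes $(g+\mu_+)x=g$.

(b) Close a chain of square roots into a cycle:

$$(g+g')x_0=g'+gx_m,\qquad x_j=\tfrac12(x_{j-1}+x_j^2),\quad 1\le j\le m.\tag{4}$$

For $y_j=1-x_j$ this says $y_0=\tau y_m$ and $y_j^2=y_{j-1}$. The minimal solution therefore has $y_m=\tau^{1/(2^m-1)}$.

We may replace $\tau$ by $\tau^l$, which is a quotient of the same kind, and append further square roots. Every positive rational number $\beta$ has the form $l/(2^i(2^m-1))$. Thus $1-\tau^\beta$ agrees with a member of $\mathcal E$.

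The equations

$$2z=1+(1-\eta)z,\qquad (1+\tau)x=\tau+(1-\eta^{k-1})x$$

are of the form (3) after clearing denominators. They give $z=1/(1+\eta)$ and $x=\eta/(1+\eta)$. Finally,

$$\eta=\frac{x}{1-x}=x+\dots+x^{k-1}+\tau z^{k-1}$$

is a sum of $k$ members of $\mathcal E$. ∎

To handle signs, we use the familiar device of carrying a probability together with its complement. Put $\langle u\rangle=(1+u)/2$. For $S\subset\mathbb R^d$, let $\mathcal D(S)$ consist of the functions $u:S\to[-1,1]$ for which both $\langle u\rangle$ and $\langle-u\rangle$ agree on $S$ with members of $\mathcal E$.

This set is convex and symmetric, and contains 1. The identity

$$\langle uv/4\rangle=\tfrac38+\tfrac14\langle u\rangle\langle v\rangle+\tfrac14\langle-u\rangle\langle-v\rangle\tag{5}$$

shows that $uv\in4\mathcal D(S)$ when $u,v\in\mathcal D(S)$. Also, for constants $c,c'>0$,

$$c\pm u\in c'\mathcal E\ \text{ on }S\quad\Longrightarrow\quad u\in(c+c')\mathcal D(S),\tag{6}$$

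because $\langle\pm u/(c+c')\rangle=\frac{c'}{2(c+c')}\big(1+\frac{c\pm u}{c'}\big)$.

**Lemma 3.** *Let $r$ be a rational function whose denominator has no zero on $S$.*

(a) *If $0<r<1$ on $S$, then $r$ agrees on $S$ with a member of $\mathcal E$. If $|r|<1$ on $S$, then $r\in\mathcal D(S)$.*

(b) *For a polynomial $\mu$, we have $\operatorname{sign}\mu\in7\mathcal D(\{\mu\ne0\})$.*

(c) *If $|r|\ne1$ on $S$, then $r\,\mathbf 1_{\{|r|<1\}}\in7\mathcal D(S)$.*

(d) *In Lemma 2(b), $\eta\in(k+2)\mathcal D(\{g+g'>0\})$.*

*Proof.* (a) Write $r=g/h$. By Lemma 2(a), the function

$$\theta_r=\frac{g^2}{g^2+(g(h-g))_+}$$

belongs to $\mathcal E$. Where $gh\ne0$, it equals $r$ if $0<r<1$, and equals 1 otherwise. This gives the first statement. Apply it to $\langle\pm r\rangle$ for the second.

(b) For $\mu\ne0$,

$$3-\operatorname{sign}\mu=\frac{2}{1+\mu_+}+\frac{2\mu^2}{\mu^2+\mu_+}.\tag{7}$$

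The right side is in $4\mathcal E$. Apply this to $\pm\mu$ and use (6).

(c) Put $\chi=\mathbf 1_{\{|r|<1\}}$. On $S$ we have $2\theta_{\langle\pm r\rangle}=2-\chi\pm r\chi$, and (7) gives $1+\chi\in2\mathcal E$. Hence $3\pm r\chi\in4\mathcal E$ on $S$, and (6) applies.

(d) This follows from Lemma 2(b) and (6). ∎

**Lemma 4.** *For all $m,k\ge1$ there is $\varepsilon_{m,k}>0$ with the following property. Let $\Psi_1,\dots,\Psi_m$ be polynomials of degree at most $k$ in $z_1,\dots,z_m$, with coefficients in $\varepsilon_{m,k}\mathcal D(S)$. Then $\Psi$ is a contraction of $[-1,1]^m$ at every point of $S$, and the components of its fixed point belong to $\mathcal D(S)$.*

*Proof.* Write $\varepsilon$ for the constant to be chosen. For small $\varepsilon$, the map $\Psi$ sends the cube into itself with Lipschitz constant at most $1/2$.

Put $C=\sum_{|\beta|\le k}4^{|\beta|}$, summed over $\beta\in\mathbb N^m$. Repeated use of (5), followed by a convex combination, expresses $\langle\pm\Psi_i(z)/(C\varepsilon)\rangle$ as a polynomial $\Theta_i^\pm$ in the quantities $\langle\pm z_j\rangle$ and in members of $\mathcal E$. Its coefficients are nonnegative constants with sum at most 1, and its degree in the $\langle\pm z_j\rangle$ is at most $k$.

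Replace $\langle\pm z_j\rangle$ by independent unknowns $x_j^\pm$. If $C\varepsilon k<1$, the substochastic system

$$x_i^\pm=\tfrac12(1-C\varepsilon)+C\varepsilon\,\Theta_i^\pm(x)$$

is a contraction of $[0,1]^{2m}$. On $S$ it is solved by $x_i^\pm=\langle\pm z_i\rangle$, where $z=\Psi(z)$. By uniqueness, this is its minimal solution. ∎

**3. The solution for generic parameters.** A statement holds *generically* if it holds outside the zero set of a nonzero polynomial. In this section we identify functions on $\mathbb R^d$ that agree generically. Let $\mathcal D$ be the union of the classes $\mathcal D(\{H\ne0\})$ over nonzero polynomials $H$. By (5), $\mathcal A=\bigcup_{C>0}C\mathcal D$ is an algebra.

We recall some standard facts [11, Chapter 7]. Let $\alpha$ be an ordering of $K=\mathbb R(p_1,\dots,p_d)$, and let $\bar K$ be the corresponding real closure. A semialgebraic function $u$ has a value $u(\alpha)\in\bar K$, obtained by reading its defining formula in $\bar K$. Evaluation preserves generic identities and inequalities. If $u(\alpha)=w(\alpha)$, then $u=w$ on a set

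$$S_\alpha=\{\mu_1>0,\dots,\mu_l>0\},$$

where the polynomials $\mu_j$ are positive in $\alpha$. The space of orderings is compact. Consequently, if one such set is chosen for every $\alpha$, finitely many of them cover $\mathbb R^d$ generically.

Let $\mathfrak m$ be the set of infinitesimals of $\bar K$, and let $\mathcal O=\mathbb R+\mathfrak m$ be the ring of bounded elements. We use three facts from valuation theory [12, 13].

- $\mathcal O$ is a henselian valuation ring with residue field $\mathbb R$.
- The henselization $K^h\subset\bar K$ has the same value group and residue field as $K$. By its universal property, $\mathcal O\cap K^h$ lies in every henselian local ring $\mathcal O'$ with $\mathcal O\cap K\subset\mathcal O'\subset\mathcal O$ and maximal ideal $\mathcal O'\cap\mathfrak m$.
- In residue characteristic zero, the degree of a finite extension of a henselian field is the product of its ramification index and its residue degree (Ostrowski's theorem).

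**Lemma 5.** *Every positive element of $\mathcal O$ equals $w(\alpha)$ for some $w\in\mathcal C\cap\mathcal A$.*

*Proof.* Let $\mathfrak n$ consist of those $\xi\in\bar K$ that, for every real $\epsilon>0$, are the value at $\alpha$ of a member of $\epsilon\mathcal D$. Then $\mathfrak n\subset\mathfrak m$, and $\mathcal O'=\mathbb R+\mathfrak n$ is a ring. Lemma 3(c), applied to $r/\epsilon$, shows that each $r\in K\cap\mathfrak m$ is in $\mathfrak n$. Thus $\mathcal O\cap K\subset\mathcal O'$. We prove in three steps that $\mathcal O'=\mathcal O$.

*Step 1: $\mathcal O\cap K^h\subset\mathcal O'$.* Suppose that $\xi\in\mathfrak m$ satisfies

$$\xi=c_0+c_1\xi+\dots+c_k\xi^k,\qquad c_0,c_1\in\mathfrak n,\quad c_2,\dots,c_k\in\mathcal O'.\tag{8}$$

Then $\xi/\epsilon$ satisfies the equation with coefficients $c_j\epsilon^{j-1}$. For all small real $\epsilon>0$, these coefficients are values of members of $\varepsilon_{1,k}\mathcal D$. Let $u\in\mathcal D$ be the fixed point given by Lemma 4. The contraction estimate also holds in $\bar K$, so $\xi/\epsilon=u(\alpha)$. Therefore $\xi\in\mathfrak n$.

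The case $\xi=-c-c\xi$ shows that $1/(1+c)\in\mathcal O'$ for $c\in\mathfrak n$. Hence $\mathcal O'$ is local with maximal ideal $\mathfrak n$.

Now let a polynomial over $\mathcal O'$ have a simple root $\lambda\in\mathbb R$ modulo $\mathfrak n$. It has a root $\lambda+\xi\in\mathcal O$ with $\xi\in\mathfrak m$. Its Taylor expansion at $\lambda$ gives an equation (8), so this root lies in $\mathcal O'$. Thus $\mathcal O'$ is henselian, and the claim follows.

*Step 2: $c^{1/k}\in\mathcal O'$ for every positive $c\in\mathcal O\cap K$.* If $c$ is a unit, then $c^{1/k}\in K^h$. Suppose that $c\in\mathfrak m$. For real $\lambda>0$,

$$\lambda c^{1/k}=\tau^{1/(2k)}(1+\lambda^{2k}c^2)^{1/(2k)},\qquad \tau=\frac{\lambda^{2k}c^2}{1+\lambda^{2k}c^2}.$$

The second factor is in $1+\mathfrak n$ by Step 1. By Lemma 3(d), $\lambda c^{1/k}$ is therefore the value of a member of $C\mathcal D$, with $C$ independent of $\lambda$. Hence $c^{1/k}\in\mathfrak n$.

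*Step 3: $\mathcal O'=\mathcal O$.* Let $u\in\mathcal O$, $K'=K^h(u)$ and $k=[K':K^h]$. Both residue fields are $\mathbb R$, so the value group of $K$ has index $k$ in that of $K'$.

Represent a coset by a positive $\gamma\in K'$. We can write $\gamma^k=c(1+\xi)$ with $c\in K$ positive and $\xi\in\mathfrak m$. Since $K'$ is henselian, it contains $(1+\xi)^{1/k}$. Thus $c^{1/k}\in K'$ represents the same coset.

The $k$ radicals obtained in this way form a basis of $K'$ over $K^h$. Write $u=\sum b_jc_j^{1/k}$. The nonzero terms have distinct valuations, so each lies in $\mathcal O$. Each nonzero $b_j$ is a positive element of $K$ times a unit of $\mathcal O\cap K^h$. Moving the former under the radical, we see from Steps 1 and 2 that each term lies in $\mathcal O'$. Hence $\mathcal O'=\mathcal O$ and $\mathfrak n=\mathfrak m$.

Finally, let $u\in\mathcal O$ be positive. Some power $u^k$ has the valuation of an element $c\in\mathcal O\cap K$. With $\tau=c^2/(1+c^2)$ we obtain

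$$u=\lambda\tau^{1/(2k)}(1+\xi),\qquad \lambda\in\mathbb R,\quad\lambda>0,\quad\xi\in\mathfrak n.$$

By Lemmas 2(b) and 3(d) and the definition of $\mathfrak n$, each factor is the value of a member of $\mathcal C\cap\mathcal A$. ∎

These local representations must now be joined. The indicator of a half-space is not in $\mathcal C$, so we first reserve a small positive term to absorb the errors.

**Lemma 6.** *Every bounded positive semialgebraic function on $\mathbb R^d$ agrees generically with a member of $\mathcal C$. Every bounded semialgebraic function belongs to $\mathcal A$.*

*Proof.* The second statement follows from the first and (6).

Call $r=g/(g+g')$ a *weight* if $g,g'$ are nonnegative polynomials and $g\not\equiv0$. Then $r,1-r\in\mathcal C$, and $r/C$ is a weight for $C\ge1$. Put

$$\mathcal K=\{w\in\mathcal A:\ w+r\in\mathcal C\text{ for every weight }r\}.$$

This set contains $\mathcal C\cap\mathcal A$ and is closed under sums. It is closed under products because

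$$ww'+Cr=(w+r)(w'+r)+r(C-w-w'-r),$$

and the last bracket is in $\mathcal C$ for a large $C$ independent of $r$.

For a nonzero polynomial $\mu$ we have, generically,

$$\frac{r\mu^2}{r\mu^2+(1+\mu^2)\mu_+}=\mathbf 1_{\{\mu<0\}}+rv,\qquad v=\mathbf 1_{\{\mu>0\}}\frac{\mu}{1+r\mu+\mu^2}.$$

The left side is in $\mathcal E$ by Lemma 2(a). The last quotient has absolute value at most 1. Lemma 3(a),(b) therefore gives $v\in C\mathcal D$ with an absolute constant $C$. Adding $r(C-v)\in\mathcal C$ shows that $\mathbf 1_{\{\mu<0\}}+Cr\in\mathcal C$. Hence $\mathbf 1_{\{\mu<0\}}\in\mathcal K$.

Let $f>0$ be bounded and semialgebraic. It satisfies a polynomial relation $\sum_jQ_j(p)f^j=0$ with $Q_0\not\equiv0$. Since $f$ is bounded, $|Q_0|\le Cf\,(\sum Q_j^2)^{1/2}$ for some $C$. A small multiple $r$ of $Q_0^2/\sum Q_j^2$ is therefore a weight with $r<f$.

By Lemma 5, for each ordering $\alpha$ the function $f-r$ agrees on some $S_\alpha$ with a member of $\mathcal C\cap\mathcal A$. Choose a finite generic cover by these sets. Divide $\mathbb R^d$ generically into cells $S$ according to the strict signs of all the polynomials involved. Then $f-r=\sum_S\mathbf 1_Sw_S$ with $w_S\in\mathcal C\cap\mathcal A$. Thus $f-r\in\mathcal K$, and $f\in\mathcal C$. ∎

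**4. The modified Newton method and the main theorems.** A *gauge* for an algebraic set $Z$ is a nonnegative polynomial $h$ with zero set $Z$ and $h\le1/2$ on $P$. We use two forms of the Łojasiewicz inequality.

(L1) Let $V\subset P$ be closed and semialgebraic, and let $h$ be a gauge for $Z$. If a positive semialgebraic function $\psi$ on $V\setminus Z$ is locally bounded away from zero, then $\psi>h^N$ for all large $N$.

Indeed, the infimum of $\min(\psi,1)$ over $V\cap\{h\ge t\}$ is a positive monotone semialgebraic function of $t>0$, so it exceeds a power of $t$ for $t\le 1/2$.

(L2) Let $\phi,\psi$ be continuous semialgebraic functions on a locally closed semialgebraic set, with $\psi=0$ wherever $\phi=0$. Then $\psi^k=w\phi$ for some $k\ge2$ and some continuous semialgebraic $w$ [11, Theorem 2.6.6].

The following way of presenting algebraic functions goes back to Artin and Mazur [14].

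**Definition 3.** A function on a semialgebraic set $U$ is a *simple root* if it is the first component of a continuous semialgebraic map $u:U\to\mathbb R^m$ such that

$$G(p,u(p))=0,\qquad\det G_y(p,u(p))\ne0\qquad(p\in U)$$

for some polynomial map $G(p,y)$ with values in $\mathbb R^m$.

Linear combinations of simple roots are simple roots: join their systems and add one linear equation.

**Lemma 7.** *Let $V\subset P$ be closed and semialgebraic, let $Z$ be algebraic, and put $U=V\setminus Z$. Every bounded positive simple root $f$ on $U$ agrees at all points of $U$ with a member of $\mathcal C$.*

*Proof.* Assume that $U$ is nonempty. Let $h$ be a gauge for $Z$, and take $u,G$ from Definition 3. By (L1), we may multiply $u_2,\dots,u_m$ by a power of $h$ and clear denominators in $G$ so that $u$ is bounded. Again by (L1), choose $N$ such that

$$f>h^N,\qquad h^N\|G_y(p,u)^{-1}\|<1\qquad\text{on }U.$$

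We first extend $u$ to $\mathbb R^d$. For $q\in\mathbb R^d$, choose a nearest point $\pi(q)\in V$. If $\pi(q)\in U$ and $G(q,\cdot)$ has a zero within distance 1 of $u(\pi(q))$, let $\bar u(q)$ be a nearest such zero. Otherwise put $\bar u(q)=0$. These choices can be made semialgebraically. The map $\bar u$ is bounded. By the implicit function theorem, near each $p\in U$ it is the analytic branch of zeros through $u(p)$.

Put

$$\Lambda(q)=h(q)^NG_y(q,\bar u(q))^{-1},\qquad\psi(q)=\bar u_1(q)-h(q)^N.\tag{9}$$

Replace $\Lambda$ by 0 wherever it is undefined or has norm at least 1. Replace $\psi$ by 1 wherever it is not positive. Formulas (9) remain valid near $U$. Lemma 6 gives a nonzero polynomial $H$ and a constant $C$ such that the entries of $\bar u$ and $\Lambda$ belong to $C\mathcal D(\{H\ne0\})$, and $\psi$ agrees on $\{H\ne0\}$ with a member of $\mathcal C$.

We recover $u(p)$ from a nearby parameter $q$ at which $H$ does not vanish. Let $L\ge2N$ be an integer, to be fixed below. If $q$ is close enough to $p\in U$, then (9) holds and

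$$G(q,\bar u(q))=0,\qquad h(q)>h(p)/2,\qquad\|\bar u(q)-u(p)\|_\infty<h(p)^L.\tag{10}$$

The supremum of the permissible radii, capped at 1, is semialgebraic in $p$ and locally bounded away from zero. By (L1) there is $M\ge2L$ such that (9) and (10) hold for

$$q=p+h(p)^Ms,\qquad p\in U,\quad s\in[-1,1]^d.$$

Fix $s$, and write $v=\bar u(q)$, $\delta=h(p)^L$ and $s'=h(p)^{M-2L}s$. Thus $q=p+\delta^2s'$. The vector $u(p)$ is a fixed point of the modified Newton iteration

$$y\ \mapsto\ y-G_y(q,v)^{-1}G(p,y),\tag{11}$$

whose Jacobian is frozen at $(q,v)$. Taylor's formula gives a polynomial identity

$$G(p,v+\delta z)=G(q,v)+\delta G_y(q,v)z+\delta^2Q(p,v,\delta,s',z),$$

where $Q$ depends only on $G$. In the coordinate $z=(y-v)/\delta$, iteration (11) becomes

$$z\ \mapsto\ -\kappa\,\Lambda(q)\,Q(p,v,\delta,s',z),\qquad 0<\kappa=\frac{\delta}{h(q)^N}<2^{2N-L}.\tag{12}$$

Let $U_s=\{p\in U:H(q)\ne0\}$. By Lemmas 1(b) and 3(a), the entries of $\Lambda(q),v,p,\delta,s'$, viewed as functions of $p$, belong to $C'\mathcal D(U_s)$. The constant $C'$ is independent of $L$, $M$ and $s$. Lemma 3(a) also gives $\kappa\in2^{2N-L}\mathcal D(U_s)$.

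We can therefore fix $L$ so large that Lemma 4 applies to (12). By (10), its fixed point in the cube is $z=(u(p)-v)/\delta$. Hence $z_1\in\mathcal D(U_s)$. In the decomposition

$$f(p)=\psi(q)+\big(h(q)^N-\delta\big)+\delta(1+z_1),$$

the polynomials $\delta$ and $h(q)^N-\delta$ are positive and bounded on $U$. By Lemma 3(a), each of the three terms agrees on $U_s$ with a member of $\mathcal C$.

Finally, let $s$ run over a finite product grid in $[-1,1]^d$ with more than $\deg H$ points in each direction. For $p\in U$, the polynomial $s\mapsto H(p+h(p)^Ms)$ is nonzero, so it does not vanish on the whole grid. Thus the sets $U_s$ cover $U$. The mean of the corresponding members of $\mathcal C$, with weights $H(p+h(p)^Ms)^2$, equals $f$ on $U$. ∎

The next lemma matches a function on one algebraic set and keeps the tree strictly below it elsewhere. This is where lower semicontinuity is used.

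**Lemma 8.** *Let $Z'\subset Z$ be algebraic sets. Let $\varphi$ be a bounded, positive, lower semicontinuous semialgebraic function on $W=P\setminus Z'$ that is a simple root on $U=W\cap Z$. Then there is $\gamma\in\mathcal C$ such that*

(a) *$\gamma=0$ on $Z'$ and $\gamma=\varphi$ on $U$;*

(b) *on $P\setminus Z$, the function $\gamma$ is a simple root and $\gamma<\varphi$.*

*Proof.* By Lemma 7, $\varphi=Cx_1^*$ on $U$ for a substochastic system $x=\Phi(p,x)$. For $0\le\theta\le1$, let $x(p,\theta)$ be the minimal solution of

$$x=\theta\,\Phi(p,x),\tag{13}$$

and put $\Gamma(p,\theta)=Cx_1(p,\theta)$. We have $x_i(p,\theta)=\sum_{k\ge1}\pi_{ik}(p)\theta^k$, where $\pi_{ik}(p)\in[0,1]$ is the total weight of the finite trees of root type $i$ with $k$ nodes. Each $\pi_{ik}$ is continuous. Therefore $x(p,\theta)$ is nondecreasing in $\theta$ and jointly continuous for $\theta<1$, and $\Gamma(p,\theta)\le\theta\,\Gamma(p,1)$.

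For $p\in W$ define

$$\sigma(p)=\inf\{t>0:\ \Gamma(p,1/(1+t))<\varphi(p)\}.$$

This function is finite and semialgebraic, and it vanishes on $U$. It is upper semicontinuous, because for fixed $t>0$ the strict inequality is an open condition on $p$.

Let $h$ and $g$ be gauges for $Z'$ and $Z$, and put $\tau=g/(1+g)$. The set $\{(p,t):p\in W,\ 0\le t\le\sigma(p)\}$ is locally closed, and its projection to $W$ is proper. On this set $t=0$ wherever $\tau=0$. By (L2), $\sigma^k=w\tau$, where $w$ is semialgebraic and locally bounded on $W$. Applying (L1) to $1/(1+|w|)$, we find $N\ge1$ such that

$$\sigma<\eta\,h^{-N}\quad\text{on }P\setminus Z,\qquad\eta=\tau^{1/k}.\tag{14}$$

By Lemma 2(b), the equation $(h^N+1)\theta=h^N+(1-\eta)\theta$ defines a member $\theta(p)$ of $\mathcal E$. It vanishes on $Z'$ and equals $h^N/(h^N+\eta)$ elsewhere. In particular, it equals 1 on $U$. Substitute it in (13), and put $\gamma(p)=\Gamma(p,\theta(p))$. Then $\gamma\in\mathcal C$ and (a) holds. The inequality in (b) follows from (14).

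On $P\setminus Z$ we have $\eta>0$ and $\theta<1$, so $(\eta,\theta,x)$ is continuous and $e-x>0$. Since $\Phi$ has nonnegative coefficients,

$$\theta\,\Phi_x(p,x)(e-x)\le\theta\,\Phi(p,e)-x\le\theta e-x<e-x .$$

Thus $\theta\Phi_x$ has spectral radius less than 1. After clearing denominators, the block triangular system

$$(1+g)\eta^k=g,\qquad(h^N+\eta)\theta=h^N,\qquad x=\theta\,\Phi(p,x)$$

has a nonsingular Jacobian at this solution. Hence $\gamma$ is a simple root on $P\setminus Z$. ∎

**Theorem 2.** *Let $P\subset\mathbb R^d$ be compact and semialgebraic, and let $f:P\to[0,\infty]$ be admissible.*

(a) *If $f$ is bounded, there are an MBT family and a constant $C$ with $f=Cx_1^*$ on $P$.*

(b) *In all cases there is a family with $f=x_1^*$ on $P$ and all other components of $x^*$ in $[0,1]$.*

*Proof.* (a) Write $\{f=0\}=P\cap Z_0$. We first construct algebraic sets

$$Z_0\subset Z_1\subset\dots\subset Z_l=\mathbb R^d$$

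such that $f$ is a simple root on each $P\cap(Z_j\setminus Z_{j-1})$.

Extend $f$ by zero outside $P$. Given an algebraic set $Z\supsetneq Z_0$, choose an irreducible component $Y$ of $Z$ not contained in $Z_0$. The graph of $f|_Y$ has dimension $\dim Y$. It therefore satisfies a nonzero polynomial equation over the field $\mathbb R(Y)$. Take the squarefree part and clear denominators. Outside a proper algebraic subset $Y'$ of $Y$, the function $f|_Y$ is continuous and is a simple zero of this polynomial.

Let $Z'$ be the union of $Y'$, $Z_0$ and the other components of $Z$. Then $Z_0\subset Z'\subsetneq Z$, and $f$ is a simple root on $P\cap(Z\setminus Z')$. Start with $Z=\mathbb R^d$ and repeat. A strictly descending chain of algebraic sets is finite, so we reach $Z_0$.

We now construct $f_j\in\mathcal C$ by induction, with the following properties: $f_j=f$ on $P\cap Z_j$, while on $P\setminus Z_j$ the function $f_j$ is a simple root and $f_j<f$. Take $f_0=0$.

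Given $f_{j-1}$, the function $\varphi=f-f_{j-1}$ is bounded and positive on $P\setminus Z_{j-1}$. It is lower semicontinuous there, since simple roots are continuous. It is a simple root on $P\cap(Z_j\setminus Z_{j-1})$. Let $\gamma$ be given by Lemma 8 for $Z_{j-1}\subset Z_j$. Then $f_j=f_{j-1}+\gamma$ has the required properties.

Finally $f_l=f$ on $P$, and Lemma 1(a) applies.

(b) The function $g=f/(1+f)$ is bounded and admissible, so $g=Cx_1^*$ for an MBT family. Adjoin the equations $z=1$ and $y=Cx_1z+Cx_1y$. The minimal value of $y$ is $\sum_{k\ge1}g^k=f$. Renumber the unknowns. ∎

**Theorem 3.** *Let $P\subset\mathbb R^d$ be compact and semialgebraic. Suppose that either*

(a) *$f:P\to[0,1)$ is continuous, or*

(b) *$P=[0,1]$, $f>0$ and $\sup f<1$.*

*Then $f$ is an extinction probability of an MBT family if and only if it is admissible.*

*Proof.* Necessity is Theorem 1. Let $f$ be admissible.

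(a) We introduce two more parameters, so that the constant of Theorem 2 does not depend on the approximation made below. On $P\times[0,1]^2$ put

$$\hat f(p,t,\epsilon)=\min\Big\{1,\ \max\Big\{f(p),\ \frac{f(p)-t}{\epsilon}\Big\}\Big\}\quad(\epsilon>0),\qquad\hat f(p,t,0)=0 .$$

This function vanishes exactly where $\epsilon f(p)=0$, and it is admissible. By Theorem 2, $\hat f=Cg$ for an extinction probability $g$. Choose $c\in(0,1)$ with $f\le c$. Then choose $\epsilon\in(0,c]$ with $c+C\epsilon\le1$.

We need a polynomial $q$ such that

$$(f-\epsilon)_+\le q\le(1-\epsilon)f\quad\text{on }P.\tag{15}$$

Let $h$ be a gauge for the algebraic set in Definition 1. By (L1), $h^N\le f$ on $P$ for some $N$. The function $(f-\epsilon)_+/h^N$, extended by zero, is continuous on $P$. By the Weierstrass theorem, some polynomial $q_0$ exceeds it by an amount between 0 and $\epsilon/c-\epsilon$. Since $(f-\epsilon)_+\le(1-\epsilon/c)f$, the polynomial $q=h^Nq_0$ satisfies (15).

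By (15), $f\le(f-q)/\epsilon\le1$. Hence

$$f(p)=q(p)+C\epsilon\,g(p,q(p),\epsilon).$$

Add a phase that dies with probability $q$, starts the tree for $g$ with probability $C\epsilon$, and otherwise starts an immortal tree. As in Lemma 1(a), this gives the required MBT family.

(b) The function $f$ has a positive minimum, finitely many discontinuities $p_j$, and one-sided limits at each of them. Suppose that the left and right limits at $p_j$ satisfy $\ell_->\ell_+$. Put

$$\omega_j(p)=1-(1-\ell_+/\ell_-)\big(1-(p-p_j)^2\big)^k\,\mathbf 1_{\{p\ge p_j\}}.$$

For $\mu=p-p_j$, a quarter of the right side of (7) is a function $w\in\mathcal E$ equal to 1 for $p<p_j$ and to $1/2$ for $p\ge p_j$. For large $l$ we have $\omega_j=1-b+bw^l$, where $b$ is a polynomial with $0\le b\le1$ on $P$. So $\omega_j$ is an extinction probability. Define $\omega_j$ symmetrically if $\ell_-<\ell_+$, and put $\omega_j=1$ at the remaining discontinuities.

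The quotient $f/\prod\omega_j$ has a limit at each $p_j$, and its value there is at most that limit. It is therefore a continuous positive semialgebraic function $f_c$ times factors $1-\lambda_j+\lambda_j\mathbf 1_{\{p\ne p_j\}}$ with $0\le\lambda_j<1$. These factors are in $\mathcal E$ by Lemma 1(b).

Near $p_j$, the quotient $f/\omega_j$ exceeds $\sup f$ by an arbitrarily small amount, uniformly in $k$. Away from $p_j$, we have $\omega_j\to1$ uniformly as $k\to\infty$. Hence $f_c<1$ for large $k$. Apply (a) to $f_c$ and take the product. ∎

**5. Examples.**

*Example 1.* Take $m=2$, $g=p^2$ and $g'=1$ in (4):

$$(1+p^2)x_0=1+p^2x_2,\qquad 2x_1=x_0+x_1^2,\qquad 2x_2=x_1+x_2^2 .$$

The survival probability is $1-x_2^*=(p^2/(1+p^2))^{1/3}$, with exponent $2/3$ at $p=0$. Thus the dyadic restriction of [10] does not extend to our families. By Theorem 3, both $\frac12+\frac14|p|^\beta$ and $\frac12-\frac14|p|^\beta$ are extinction probabilities on $[-1,1]$ for every rational $\beta>0$.

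*Example 2.* Let the parameters be the entries of a matrix $A\in[-1,1]^{k\times k}$. The spectral radius $\rho(A)$ is continuous and semialgebraic. Hence $(1+\rho(A))/(k+2)$ is the extinction probability of one MBT family, for all such $A$. After an affine change of scale, the same holds for the minimum of a polynomial of fixed degree over a fixed nonempty compact semialgebraic set, as its coefficients range over a cube. The discontinuous function $\operatorname{rank}A$ is admissible, so it is a component of the minimal solution of a family.

When $x^*$ is finite and its zero components have been deleted, Newton's method started at zero is well defined and increases to $x^*$ [6]. Every finite admissible function is therefore the limit of such a monotone iteration. We make no claim about its efficiency.

*Example 3.* On $P=[-1,1]^2$, the function $f(s,t)=1-\frac12s_+t_+$ is continuous and admissible, but it is not an extinction probability of an MBT family.

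Suppose that it were. For generic parameters the zero pattern of $(a,B)$ is constant. Delete the phases that cannot be reached from the initial one. Then, generically, $f=1$ exactly when $x^*=e$.

By Sevastyanov's criterion [15, Chapter II], $x^*=e$ if and only if there is no final class and the mean matrix $R=B(e\otimes I+I\otimes e)$ satisfies $\rho(R)\le1$. The first condition depends only on the zero pattern, and it holds because $f=1$ on an open set. The second says that all principal minors of $I-R$ are nonnegative [16, Chapter 6].

These minors are polynomials that are nonnegative on three quadrants of $P$. For large $k$ and small $\epsilon>0$, a single monomial determines the signs of each nonzero minor at the four points $(\pm\epsilon,\pm\epsilon^k)$. The product of the four signs is positive. Hence every minor is also nonnegative at the generic point $(\epsilon,\epsilon^k)$. This gives $f(\epsilon,\epsilon^k)=1$, a contradiction.

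So neither the constant in Theorem 2(a) nor the condition $f<1$ in Theorem 3(a) can be omitted.

**6. Conclusion.** For polynomial families over a compact semialgebraic set, the three conditions of Definition 1 describe the components of minimal solutions of (1) completely. For Markovian binary trees they describe the extinction probabilities up to a constant factor, among bounded functions, and exactly in the two cases of Theorem 3. We have not obtained an exact description outside these cases, for instance when the value 1 is attained. The least number of phases needed for a given function also remains open.
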